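# INTERSECTION NUMBERS GET THE GIST: A POLYNOMIAL GROWTH THEOREM WITHOUT A GROUP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Structural encodings built from neighborhood intersections give equal values to symmetric nodes. The converse can fail, so equal encodings need not reflect any symmetry of the graph. In this work, we prove a converse for graphs of polynomial growth. Suppose that iterating the intersection signature produces only boundedly many node colors. After blocks of bounded diameter are contracted, the colors of pairs are exactly the orbits of a virtually nilpotent group, and they determine the contracted graph up to isomorphism. The bound is independent of the size of the graph, which may be finite or infinite. This extends the polynomial growth theorems of Gromov and Trofimov from graphs with a transitive group to coherent configurations, where no automorphism is assumed to exist. Neither the blocks nor the growth hypothesis can be dropped.

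## 1 INTRODUCTION

A Graph Transformer sees the shape of its input through a structural encoding. The Gisty Intersection Signature Trait (GIST) of Anonymous describes a node pair by counting the nodes at each pair of distances from it. Repeating this count, with the new descriptions in place of distances, leads to the stable coloring of Weisfeiler & Leman (1968), known in graph learning as 2-FWL or 3-WL.

The GIST paper establishes expressiveness through examples, among them distance-regular graphs. Such graphs also show where counting stops making progress: all their nodes receive one signature, however often the count is repeated. Does such a collapse mean that the nodes really are alike? Do the counts still determine the graph? In general, both answers are no (Cai et al., 1992).

In this work, we show that **on graphs of polynomial growth, both answers are yes up to a bounded distance**. Polynomial growth holds, for example, when nodes are uniformly separated points of a Euclidean space and edges have bounded length. Gromov (1981) and Trofimov (1984) described graphs of polynomial growth that have a transitive group. We assume only that certain counts agree, and construct the group.

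The contributions are the following.

- **Symmetry from counting.** With polynomial growth and boundedly many node colors, equal colors come from automorphisms of a quotient with bounded blocks.
- **Completeness.** The intersection numbers determine this quotient. Hence they determine the graph metric up to an additive constant.
- **Nilpotent structure.** The resulting group has a nilpotent subgroup of bounded index and step. The growth hypothesis is needed only up to a bounded radius.

## 2 MOTIVATION

The Shrikhande graph and the $4\times4$ rook's graph are non-isomorphic strongly regular graphs with the same parameters. Call a copy of either a *cell*.

**Challenge 1. Counts Can Miss Local Structure.** Arrange cells along $\mathbb Z$ and join consecutive cells completely. Color a pair by the separation of its cells and, inside a cell, by its distance. The intersection numbers of this coloring do not depend on the choice of cells, and all nodes get one signature. If exactly one cell is a Shrikhande graph, there are nevertheless infinitely many node orbits. The graph has linear growth, so a theorem must allow bounded pieces to be contracted.

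**Challenge 2. With Exponential Growth, Contraction Does Not Help.** Glue cells in a tree-like fashion so that each node lies in exactly two. Color a pair by the sequence of distances traveled in successive cells. Again all nodes get one signature, and a single Shrikhande cell creates infinitely many orbits. Here every off-diagonal color generates an equivalence relation with infinite classes, so the colors define no finite pieces to contract.

**Observation 1: One Distant Node Can Supply Coordinates.** Suppose that the nodes near $x$ all have different colors as seen from $y$. Then the color of $(x,y)$ determines the neighborhood of $x$ up to isomorphism. To construct automorphisms, it suffices to find such observers $y$.

**Observation 2: Random Walks Need No Group.** Intersection numbers determine transition probabilities. From these we build a harmonic map into a Euclidean space. An observer that confuses two image points must lie on a hyperplane, and hyperplanes contain few nodes. The fibers of the map grow more slowly than the graph, so the argument can be repeated inside them.

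## 3 ITERATED INTERSECTION SIGNATURES

**Notation:** Graphs $G=(V,\mathcal E)$ are connected and locally finite, and may be infinite. We write $d$ for distance and $N_r(x)=\{y:d(x,y)\le r\}$. Polynomial growth means that $\sup_x|N_r(x)|=O(r^\alpha)$ for some $\alpha$.

### 3.1 Encoding a Node Pair

**Definition 3.1** (Iterated signature). Put $c_0=d$ and
$$c_{j+1}(x,y)=\Big(c_j(x,y),\ \{\!\{(c_j(x,z),c_j(z,y)):z\in V\}\!\}\Big),\qquad c_\infty=(c_j)_{j\ge0}.$$

Thus $c_1$ is the GIST pair encoding without a hop limit.

**Definition 3.2** (Coherent coloring). A coloring $c$ of $V\times V$ is *coherent* if $c(x,y)$ determines $d(x,y)$, the reverse color $c(y,x)$, and every *intersection number*
$$|\{z:c(x,z)=s,\ c(z,y)=t\}|.$$
A *twin* of $(G,c)$ is a coherently colored graph with the same colors, having the same lengths, reverses and intersection numbers. In particular, $G$ is its own twin.

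Here the *length* of a color is the distance it determines. We call $c(x,x)$ the *node color* of $x$. We write $s^*$ for the reverse of $s$, and $s(x)=\{y:c(x,y)=s\}$. All nonempty sets $s(x)$ have the same finite size $n_s$.

The coloring $c_\infty$ is coherent, because each count involves a finite sphere on which the refinement stabilizes. By induction on $j$, it is the coarsest coherent coloring. The same finite-sphere argument shows that two graphs sharing a $c_\infty$ node color are twins.

We constantly use the following rule, within a graph or between twins.

> **(T)** If $c(x,y)=c(\tilde x,\tilde y)$, then for every $z$ there is a $\tilde z$ with $c(\tilde x,\tilde z)=c(x,z)$ and $c(\tilde z,\tilde y)=c(z,y)$.

A node's color determines its distance to each node color class. So if there are at most $q$ node colors, each occurs within distance $q$ of every node.

### 3.2 Blocks and Quotients

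A function or relation on pairs is *visible* if it depends only on the color. By (T), visible relations are closed under composition, as well as under reversal and Boolean operations. Visible real functions are closed under pointwise products and limits. They are also closed under matrix products in which one factor has finite range, meaning that it vanishes beyond some distance.

**Definition 3.3** (Block system). A *block system* is a visible equivalence relation $E$ whose classes are finite and each lie in one node color. In the quotient $G/E$, distinct blocks are adjacent if an edge joins them. A pair of blocks is colored by the set of colors occurring between them.

By (T), two such sets are equal or disjoint. The quotient is coherent, since its intersection numbers are sums of the original ones divided by a block size. The colors of $E$ define a block system in every twin, and the quotients are twins. Isomorphisms of colored graphs are always required to preserve colors.

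### 3.3 On the Expressiveness of Intersection Numbers

**Theorem 3.4.** *For all $A,\alpha,q$ there is a $B$ with the following property. Let $G$ satisfy $|N_r(x)|\le Ar^\alpha$ for all $x$ and all $1\le r\le B$. Let $c$ be a coherent coloring of $G$ with at most $q$ node colors. Then there is a block system $E$, with blocks of diameter at most $B$ in $G$, such that the following hold for $\Gamma=\operatorname{Aut}(G/E)$.*

1. ***Symmetry.** Two ordered pairs of blocks have the same color if and only if they lie in the same $\Gamma$-orbit.*
2. ***Completeness.** For every twin $\tilde G$ there is an isomorphism $G/E\to\tilde G/E$. It can be chosen to carry any given pair of blocks to any given pair of the same color.*
3. ***Nilpotency.** Block stabilizers in $\Gamma$ have order at most $B$, and $\Gamma$ has a nilpotent subgroup of index and step at most $B$.*

In the language of coherent configurations, the quotient is schurian and separable. Appendix A contains the proof.

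## 4 CONSEQUENCES FOR STRUCTURAL ENCODINGS

**Corollary 4.1.** *Let $(G,c_\infty)$ satisfy the hypotheses of Theorem 3.4. Suppose that a node $x$ of $G$ and a node $\tilde x$ of any graph $\tilde G$ have the same signature. Then some bijection $V\to\tilde V$ takes $x$ to $\tilde x$ and changes every distance by at most $2B$.*

*Proof.* Corresponding blocks have equal size, so the isomorphism of quotients lifts to a bijection. The color of a pair of blocks determines the least distance between them. ∎

**Corollary 4.2.** *An infinite graph of polynomial growth with finitely many node signatures is quasi-isometric to a finitely generated nilpotent group. In particular, $|N_r(x)|=\Theta(r^D)$ for an integer $D$.*

*Proof.* The group $\Gamma$ acts on $G/E$ with finite stabilizers and finitely many orbits. Apply the Švarc–Milnor lemma and the growth formula for nilpotent groups (Bass, 1972). ∎

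**Corollary 4.3.** *Let $G$ be a Cayley graph satisfying the growth hypothesis of Theorem 3.4, with $q=1$. If the group has no nontrivial subgroup of order at most $AB^\alpha$, then the node signature determines $G$ up to isomorphism.*

*Proof.* Left translations preserve $c_\infty$ and so permute the blocks. The block of the identity is therefore a subgroup, and it must be trivial. ∎

This applies to every Cayley graph of a finitely generated torsion-free nilpotent group.

## 5 RELATED WORKS

**Polynomial growth.** Gromov (1981) treats Cayley graphs and Trofimov (1984) treats vertex-transitive graphs. Breuillard et al. (2012) and Tessera & Tointon (2021) give finitary versions requiring a growth bound at just one scale. All of these start with a group. Benjamini & Ellis (2016) and de la Salle & Tessera (2019) obtain covering maps when large balls are assumed isomorphic to those of a given model. Here the model and the local isomorphisms must themselves be derived from counts.

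**Sources of the method.** The harmonic map follows a construction going back to Mok and Korevaar–Schoen, used by Kleiner (2010) and Lee & Peres (2013). The extraction of a finite-dimensional part adapts Ozawa (2018) and Erschler & Ozawa (2018), with the entropy inequality of Benjamini et al. (2015). The finite generation of the fibers adapts Milnor (1968).

**Intersection numbers.** Muzychuk & Ponomarenko (2012a;b) construct automorphisms for schemes of valency at most two, outside an exceptional family, and for pseudocyclic schemes whose rank is large relative to their valency. The use of a node that distinguishes many pairs comes from that literature. García et al. (2026) prove that 2-WL identifies planar graphs. Theorem 3.4 imposes no planarity and no prior bound on the numbers $n_s$. In the continuous setting, Huang (2024) derives smoothness from distance-determined ball intersections under a curvature bound.

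## 6 CONCLUSION

On graphs of polynomial growth with few node signatures, iterated intersection counts miss only structure at a bounded scale. Above that scale they recover the graph and its symmetries, which form a virtually nilpotent group. The result concerns exact counts iterated to stability, rather than one round of GIST or its randomized estimates. The constant $B$ comes from compactness, and we give no explicit bound for it.

## REFERENCES

Anonymous. Get the GIST of graphs with intersection signature. Manuscript under review.

H. Bass. The degree of polynomial growth of finitely generated nilpotent groups. *Proc. London Math. Soc.*, 1972.

I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.*, 2015.

I. Benjamini and D. Ellis. On the structure of graphs which are locally indistinguishable from a lattice. *Forum Math. Sigma*, 2016.

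E. Breuillard, B. Green, and T. Tao. The structure of approximate groups. *Publ. Math. IHÉS*, 2012.

J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

M. de la Salle and R. Tessera. Characterizing a vertex-transitive graph by a large ball. *J. Topology*, 2019.

A. Erschler and N. Ozawa. Finite-dimensional representations constructed from random walks. *Comment. Math. Helv.*, 2018.

A. García, P. Montealegre, M. Ríos-Wilson, and J. Valenzuela. The Weisfeiler–Leman dimension of planar graphs is two. arXiv:2612.02788, 2026.

M. Gromov. Groups of polynomial growth and expanding maps. *Publ. Math. IHÉS*, 1981.

Z. Huang. Compact harmonic RCD(K,N) spaces are harmonic manifolds. arXiv:2412.20841, 2024.

B. Kleiner. A new proof of Gromov's theorem on groups of polynomial growth. *J. Amer. Math. Soc.*, 2010.

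J. R. Lee and Y. Peres. Harmonic maps on amenable graphs and a diffusive lower bound for random walks. *Ann. Probab.*, 2013.

J. Milnor. Growth of finitely generated solvable groups. *J. Differential Geom.*, 1968.

M. Muzychuk and I. Ponomarenko. On quasi-thin association schemes. *J. Algebra*, 2012a.

M. Muzychuk and I. Ponomarenko. On pseudocyclic association schemes. *Ars Math. Contemp.*, 2012b.

B. H. Neumann. Groups covered by permutable subsets. *J. London Math. Soc.*, 1954.

N. Ozawa. A functional analysis proof of Gromov's polynomial growth theorem. *Ann. Sci. Éc. Norm. Supér.*, 2018.

R. Tessera and M. Tointon. A finitary structure theorem for vertex-transitive graphs of polynomial growth. *Combinatorica*, 2021.

V. I. Trofimov. Graphs with polynomial growth. *Mat. Sbornik*, 1984.

B. Weisfeiler and A. Leman. The reduction of a graph to canonical form and the algebra which appears therein. *NTI, Series 2*, 1968.

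## APPENDIX

## A PROOFS

Besides textbook facts, we use three published theorems.

- **Gromov (1981).** A finitely generated group of polynomial growth has a nilpotent subgroup of finite index. In particular, it is finitely presented.
- **Trofimov (1984).** A vertex-transitive group of automorphisms of a graph of polynomial growth preserves a partition into finite sets on which it induces a finitely generated, virtually nilpotent group with finite stabilizers.
- **Neumann (1954).** No group is covered by finitely many cosets of subgroups of infinite index.

### A.1 Matching from a Distant Node

Let $E$ be a visible equivalence relation, possibly with infinite classes. Call $(x,y)$ *$r$-separating for $E$* if
$$z\in N_r(x),\quad z'\in N_r(z),\quad c(z,y)=c(z',y)\quad\Longrightarrow\quad zEz'.$$
Two applications of (T) show that this property depends only on $c(x,y)$, also across twins. Call $E$ *separated* if for every $x$ and $r$ some pair $(x,y)$ is $r$-separating.

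A *matching* between twins is a nonempty relation $Z\subseteq V\times\tilde V$ with the following property. Whenever $(z,\tilde z)\in Z$, every node $z'$ has a $Z$-partner $\tilde z'$ with $c(z,z')=c(\tilde z,\tilde z')$, and likewise with the graphs exchanged. Reverses, compositions and unions of matchings are matchings.

**Lemma A.1.** *Let $E$ be separated, and let $c(x,x')=c(\tilde x,\tilde x')$, with the second pair in a twin. Then some matching contains $(x,\tilde x)$ and $(x',\tilde x')$ and induces a bijection of $E$-classes. This bijection preserves every visible function that is constant on pairs of classes.*

*Proof.* Choose $r$-separating pairs $(x,y_r)$. By (T), choose $\tilde y_r$ having the same colors to $\tilde x,\tilde x'$ as $y_r$ has to $x,x'$. By (T) again,
$$Z_r=\{(z,\tilde z):c(z,y_r)=c(\tilde z,\tilde y_r)\}$$
is a matching. Pass to a subsequence converging pointwise to $Z$. Since the sets $s(z)$ and $s(\tilde z)$ are finite, $Z$ is a matching. It contains the required pairs.

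Let $(z,\tilde z),(z',\tilde z')\in Z$. For large $r$ in the subsequence, there is a $w$ with
$$c(\tilde z,w)=c(z,z'),\qquad c(w,\tilde y_r)=c(z',y_r)=c(\tilde z',\tilde y_r).$$
The first equality confines $w$ to a fixed finite set. Since $(\tilde x,\tilde y_r)$ is $r$-separating, the second gives $wE\tilde z'$ for large $r$. So every function as in the statement has the same value at $(z,z')$ and $(\tilde z,\tilde z')$. Applying this to the indicator of $E$ gives the bijection. ∎

### A.2 Harmonic Coordinates

In Sections A.2 and A.3, $G$ is infinite, has one node color, and satisfies $|N_r(x)|=O(r^\alpha)$. For a visible function $f$, put $\tau(f)=f(x,x)$.

**Lemma A.2.** *Every color satisfies $n_s=n_{s^*}$. Consequently $\tau(fg)=\tau(gf)$ for matrix products of visible functions, one of which has finite range.*

*Proof.* Consider triangles $(x,y,z)$ with $c(x,y)=s$, $c(y,z)=t$ and $c(x,z)=u$, and assume one exists. Let $a_1,a_2,a_3$ count those containing a given pair in these three respective roles. Counting triangles with a given first, second or third node yields
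$$n_sa_1=n_ua_3,\qquad n_{s^*}a_1=n_ta_2,\qquad n_{t^*}a_2=n_{u^*}a_3.$$
Hence $\Delta(s)=n_s/n_{s^*}$ satisfies $\Delta(u)=\Delta(s)\Delta(t)$. If $\Delta(s)>1$, then $j$ steps of color $s$ produce a color $u$ of length $O(j)$ with $n_u\ge\Delta(s)^j$. This contradicts polynomial growth. The same applies to $s^*$, so $\Delta(s)=1$. Finally, $\tau(fg)=\sum_sn_sf(s)g(s^*)$. ∎

Let $P_0$ be the simple random walk matrix and $P=(I+P_0)/2$. Both are symmetric and visible.

**Lemma A.3.** *There are a nonzero finite-dimensional Euclidean space $W$, a map $b:V\to W$ with $Pb=b$, an integer $r_0$ and an $\eta>0$ such that $\psi(x,y)=\|b(x)-b(y)\|^2$ is visible and*
$$\sum_zP^{r_0}(x,z)\,\langle\xi,b(z)-b(x)\rangle^2\ge\eta\tag{1}$$
*for all $x$ and all unit vectors $\xi\in W$. Every twin has such a map with the same $r_0$, $\eta$ and function $\psi$ of the color.*

*Proof.* **Step 1: a harmonic map into Hilbert space.** Write $\tau(P^n)=\int_0^1\lambda^n\,d\sigma(\lambda)$ by the spectral theorem. Cauchy–Schwarz gives $\tau(P^{2n})\ge1/|N_n(x)|$, so $1$ lies in the support of $\sigma$. It is not an atom, because an infinite connected graph has no nonzero harmonic function in $\ell^2$.

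Put $\phi_n(x)=P^n(x,\cdot)\in\ell^2(V)$. Then
$$e_n:=\sum_yP(x,y)\|\phi_n(x)-\phi_n(y)\|^2=2\int\lambda^{2n}(1-\lambda)\,d\sigma>0,$$
$$\|\phi_n(x)-P\phi_n(x)\|^2=\int\lambda^{2n}(1-\lambda)^2\,d\sigma=o(e_n).$$
The maps $\phi_n/\sqrt{e_n}$ are uniformly Lipschitz and have visible squared distances. Along a subsequence these converge pointwise to a visible function
$$\psi_0(x,y)=\|a(x)-a(y)\|^2,$$
where $a$ maps into a Hilbert space. We take this space to be the closed span of the differences $a(x)-a(y)$. The two displayed estimates show that $a$ is nonconstant and $Pa=a$.

**Step 2: the averaged covariance converges.** Define the positive operators
$$\Sigma(x)=\sum_{x'}P(x,x')\,(a(x')-a(x))\otimes(a(x')-a(x)).$$
Their Hilbert–Schmidt inner products $k(x,y)=\langle\Sigma(x),\Sigma(y)\rangle$ are bounded and equal
$$\tfrac14\sum_{x',y'}P(x,x')P(y,y')\big[\psi_0(x',y)+\psi_0(x,y')-\psi_0(x',y')-\psi_0(x,y)\big]^2.$$
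Although four nodes occur here, $k$ is visible. Indeed, expand the square and write $\odot$ for the pointwise product. The cross terms among the first three summands are multiples of
$$(P\psi_0)\odot(\psi_0P),\qquad P\big(\psi_0\odot(\psi_0P)\big),\qquad \big(\psi_0\odot(P\psi_0)\big)P.$$
The squares and the terms containing $\psi_0(x,y)$ are visible in the same way.

By Lemma A.2,
$$\langle P_0^i\Sigma(x),P_0^j\Sigma(x)\rangle=\tau(kP_0^{i+j}).$$
So $\tau(kP_0^j)$ is a bounded sequence with positive semidefinite Hankel matrix. It is therefore the moment sequence of a finite measure on $[-1,1]$. It follows that $m_j=\tau(kP^j)$ is a moment sequence on $[0,1]$, and hence converges. Lemma A.2 also gives
$$\|P^i\Sigma(x)-P^j\Sigma(x)\|^2=m_{2i}-2m_{i+j}+m_{2j},$$
$$\sum_yP(x,y)\|P^j\Sigma(x)-P^j\Sigma(y)\|^2=2m_{2j}-2m_{2j+1}.$$
Thus $P^j\Sigma(x)$ converges, uniformly in $x$, to a positive Hilbert–Schmidt operator $\bar\Sigma$ independent of $x$. By orthogonality of martingale increments,
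$$\frac1n\sum_zP^n(x,z)\,(a(z)-a(x))^{\otimes2}=\frac1n\sum_{j<n}P^j\Sigma(x)\longrightarrow\bar\Sigma.\tag{2}$$

**Step 3: the limit is nonzero.** The entropy $H_n$ of $P^n(x,\cdot)$ is independent of $x$ and is $O(\log n)$. Hence $H_{n+1}-H_n=O(1/n)$ along a subsequence.

Choose neighbors $x,x'$ with $v=a(x')-a(x)\ne0$. Put $p=P^{n+1}(x,\cdot)$, $p'=P^n(x',\cdot)$ and $\pi=P(x,x')$. Then $\pi p'\le p$, and
$$H_{n+1}-H_n=\sum_yP(x,y)\,\mathrm{KL}\big(P^n(y,\cdot)\,\|\,p\big)\ge\pi\|\sqrt{p'}-\sqrt p\|_2^2.$$
For the harmonic function $h=\langle v,a-a(x)\rangle$, Cauchy–Schwarz gives
$$\|v\|^4=\Big(\sum_z(p'-p)(z)h(z)\Big)^2\le\frac4{\pi^2}(H_{n+1}-H_n)\sum_zp(z)h(z)^2.$$
Along the subsequence, (2) now implies $\langle v,\bar\Sigma v\rangle>0$.

**Step 4: projection.** For $v=a(y)-a(x)$, put $\psi_j(x,y)=\langle v,\bar\Sigma^jv\rangle$. By (2),
$$\psi_{j+1}(x,y)=\lim_n\frac1n\sum_zP^n(x,z)\,\langle\bar\Sigma^jv,a(z)-a(x)\rangle\,\langle v,a(z)-a(x)\rangle.$$
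Polarization expresses these inner products through $\psi_j$ and $\psi_0$ on the triangle $x,y,z$. By induction, every $\psi_j$ is visible.

Let $\lambda>0$ be the top eigenvalue of $\bar\Sigma$. Its eigenspace $W$ is finite-dimensional. Let $b$ be the projection of $a$ onto $W$. Then $\psi=\lim_j\lambda^{-j}\psi_j$ is visible, and (2) gives (1) for large $r_0$.

The functions $\psi_j$ and the moments $m_j$ were computed from intersection numbers alone, using a fixed subsequence in Step 1. So was $\lambda=\sup_{x,y}\lim_j\psi_j(x,y)^{1/j}$. This proves the assertion about twins. ∎

Fix a node $o$. By polynomial growth, choose radii $\rho_i\to\infty$ such that
$$|N_{\rho_i+\ell}(o)|\,/\,|N_{\rho_i-\ell}(o)|\to1\quad\text{for every }\ell.$$
Call a set *negligible* if its density in $N_{\rho_i}(o)$ tends to zero. Finite unions and bounded neighborhoods of negligible sets are negligible.

Suppose that a visible equivalence relation has infinite classes and is generated by finitely many colors. Use these colors and their reverses as edges. Each class $F$ becomes a connected, coherently colored graph of polynomial growth, and the classes are twins of one another. Lemma A.3 supplies maps $b_F:F\to W_F$ with a common $\psi$, $r_0$ and $\eta$.

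**Lemma A.4.** *Choose one affine hyperplane in each $W_F$. The nodes mapped into the chosen hyperplanes form a negligible set in $G$.*

*Proof.* For $x\in F$, let $g(x)$ be the distance from $b_F(x)$ to the chosen hyperplane. Let $T$ be the $r_0$-step lazy walk within the classes. It is symmetric and has finite range. There is a constant $C$ with $\sqrt{\psi(x,y)}\le C$ whenever $T(x,y)>0$, and hence $|g(x)-g(y)|\le C$ for these pairs.

Harmonicity and convexity give $Tg-g\ge0$. Where $g=0$, inequality (1) gives $Tg-g\ge\eta/C$. When $Tg-g$ is summed over $N_{\rho_i}(o)$, contributions from pairs inside the ball cancel. The sum is therefore $o(|N_{\rho_i}(o)|)$. ∎

### A.3 The Image and the Fibers

**Lemma A.5.** *Let $b$ be as in Lemma A.3, and let $E_b=\{\psi=0\}$.*

1. *The image $b(V)$ is a finite union of cosets of an additive subgroup spanning $W$. For each color $s$, there are only finitely many vectors $b(y)-b(x)$ with $c(x,y)=s$. Their number is the same in every twin.*
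2. *The relation $E_b$ is generated by finitely many colors.*
3. *Its classes have growth $O(r^{\alpha-1})$.*

*Proof.* Given $x$ and $r$, apply Lemma A.4 to the single class $V$. It gives a node $y$ such that $b(y)$ avoids the perpendicular bisectors of all pairs of distinct points of $b(N_{2r}(x))$. Then $(x,y)$ is $r$-separating for $E_b$. So $E_b$ is separated.

By (1), the set $b(N_{r_0}(x))$ affinely spans $W$. Lemma A.1 therefore gives, for any $x$ and any node $\tilde x$ of a twin, a matching $Z\ni(x,\tilde x)$ and an isometry $\gamma:W\to\tilde W$ with
$$\tilde b(\tilde z)=\gamma b(z)\quad\text{for all }(z,\tilde z)\in Z.$$
Say that $Z$ *witnesses* $\gamma$. In particular, the sets of difference vectors of any color are congruent in all twins.

Let $\Lambda$ be the group of isometries of $W$ witnessed by matchings of $G$ with itself. Let $K$ be the union of all matchings witnessing the identity. It is a matching and an equivalence relation.

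The relation $K$ is visible. To see this, start from $E_b$. At each stage, delete $(z,\tilde z)$ if for some color $s$ a member of $s(z)$ has no remaining partner in $s(\tilde z)$, or vice versa. Each stage is visible by the closure rules of Section 3.2. The intersection of the stages is $K$, since the sets $s(z)$ are finite.

Let $Q$ be the quotient graph $G/K$. Witnesses define a transitive action of $\Lambda$ on $Q$. This is well defined because, if $Z$ and $Z'$ witness the same isometry, then $Z^{-1}\circ K\circ Z'$ witnesses the identity. The map $b$ descends to an equivariant map $Q\to W$.

Since $K$ is a matching, every walk in $Q$ lifts from every node above its starting point. Thus $Q$ is locally finite and has polynomial growth. A vertex stabilizer permutes a finite spanning set $b(N_{r_0}(x))$, so it is finite. By Švarc–Milnor and Gromov, $\Lambda$ is finitely presented and has a nilpotent subgroup $L$ of finite index.

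**Item 1.** Split $W=W_0\oplus W_1$ orthogonally, where $W_0$ consists of the vectors fixed by all linear parts of $L$.

The induced action of $L$ on $W_1$ has a fixed point. Otherwise, take a minimal invariant affine subspace and a nontrivial central element of the nilpotent group induced on it. The points that this element displaces least form an invariant affine subspace. By minimality, the element is a translation. Being central, it translates by a vector of $W_0\cap W_1=0$, a contradiction.

Since $b(V)$ is a finite union of $L$-orbits, its $W_1$-component is bounded. But by (1) and orthogonality of martingale increments, no nonzero linear functional is bounded on $b(V)$. Hence $W_1=0$, and $L$ consists of translations whose vectors span $W$. Pairs of $Q$ at bounded distance form finitely many $L$-orbits. This proves Item 1.

**Item 2.** Let $K_j$ be the visible equivalence relation generated by the pairs of $K$ at distance at most $j$. Allow walks to pause. Because $\Lambda$ is finitely presented, there is a $j_0$ such that every closed walk in $Q$ can be made trivial by inserting and deleting closed subwalks of length at most $j_0$.

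We claim that $K_j=K_{j+2}$ for some $j\ge j_0$. Otherwise, for each $i\ge1$, choose a color $s_i$ of length at most $j_0+2i$ that lies in $K$ but not in $K_{j_0+2i-2}$. Fix an $s_i$-successor of every node. Starting at $o$, for $i=n,n-1,\dots,1$, either move to that successor or stay. Two sequences that first differ at $i$ end in different $K_{j_0+2i-2}$-classes. This gives $2^n$ nodes within distance $O(n^2)$, contradicting polynomial growth.

Fix such a $j$. Suppose that $xK_jx'$, $z\in N_1(x)$, $z'\in N_1(x')$ and $zKz'$. Join $x$ to $x'$ by a $K$-chain with steps of length at most $j$. Every node of the chain is within distance one of the $K$-class of $z$. This yields a $K$-chain from $z$ to $z'$ with steps of length at most $j+2$. Hence $zK_jz'$.

Lifting a walk of $Q$ therefore defines a map between the $K_j$-classes above its endpoints. Closed walks of length at most $j$ induce the identity, so all closed walks do. A path between $K$-related nodes projects to a closed walk, and thus $K=K_j$.

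The translations in $L$ act freely on $W$, so each fiber of $Q\to W$ has at most $[\Lambda:L]$ points. Each $E_b$-class is thus a finite union of $K$-classes. Finitely many additional colors generate the $E_b$-class of $o$. Every color occurs at $o$, so they generate $E_b$.

**Item 3.** The graph $Q$ is infinite. By lifting walks, $N_r(o)$ meets at least $r/[\Lambda:L]$ classes of $E_b$. The number $f(r)$ of nodes in $N_r(x)$ that are $E_b$-related to $x$ does not depend on $x$. Hence $rf(r)\le[\Lambda:L]\,|N_{2r}(o)|$. An intrinsic ball of radius $r$ in a class lies in a ball of radius $O(r)$ in $G$, which proves the claim. ∎

### A.4 Infinite Graphs

**Proposition A.6.** *Let $G$ be infinite, of polynomial growth, and coherently colored with finitely many node colors. Then $G$ has a separated block system $E$. Items 1 and 2 of Theorem 3.4 hold for $X=G/E$. The group $\Gamma=\operatorname{Aut}(X)$ is finitely generated and virtually nilpotent, with finite stabilizers. Each nonidentity element of finite order has a centralizer of infinite index.*

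*Proof.* **One node color.** Apply Lemma A.5 to $G$, then simultaneously to its fibers, and so on. The growth exponent drops by one each time, while an infinite connected graph grows at least linearly. We obtain visible equivalence relations
$$V\times V=E_0\supset E_1\supset\dots\supset E_h,$$
where $E_h$ has finite classes. For $i<h$, each $E_i$-class $F$ has a map $b_F$ whose fibers are the $E_{i+1}$-classes in $F$.

We show that $E_h$ is separated. Fix $y$, and for a color $s$ in $E_i\setminus E_{i+1}$ put
$$D_s=\{z:\ c(z,y)=c(z',y)\text{ for some }z'\in s(z)\}.$$
Let $F$ be any $E_i$-class; it need not contain $y$. Choose a color $t$ for which the finite set $U=\{u\in F:c(u,y)=t\}$ is nonempty. Let $\beta$ be the mean of $b_F$ over $U$. For $z\in F$,
$$\sum_{u:\ zE_iu,\ c(u,y)=t}\psi(z,u)=|U|\,\|b_F(z)-\beta\|^2+\text{const},$$
and the left side is determined by $c(z,y)$.

Consequently each $z\in D_s\cap F$ satisfies
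$$\|b_F(z)+v-\beta\|=\|b_F(z)-\beta\|$$
for a difference vector $v\ne0$ of color $s$. For each $v$, this confines $b_F(z)$ to a hyperplane. By Lemma A.5, the number of hyperplanes is bounded independently of $F$. By Lemma A.4, $D_s$ is negligible.

Choose $x$ outside the $r$-neighborhoods of all $D_s$ with $s$ of length at most $r$. Then $(x,y)$ is $r$-separating. Its color occurs at every node, so $E_h$ is separated.

**Several node colors.** Suppose there are $q$ node colors, and let $V_1$ be one color class. Join its nodes when their distance is at most $2q$. This graph is infinite, connected and coherently colored, and its distances are comparable to those of $G$. The preceding case gives $E_h$ on $V_1$.

The *shadow* of a node is the set of $E_h$-classes containing its nearest nodes in $V_1$. Let $E$ relate nodes with the same node color and the same shadow. This is a visible relation with classes of bounded diameter, and it agrees with $E_h$ on $V_1$.

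Take a pair $(x,y)$ that is $r'$-separating in $V_1$, with $r'$ large in terms of $r$ and $q$. Suppose that $z\in N_r(x)$, $z'\in N_r(z)$ and $c(z,y)=c(z',y)$. Then $z$ and $z'$ have the same node color. By (T), each nearest node $u\in V_1$ of $z$ corresponds to a nearest node $u'$ of $z'$ with $c(u,y)=c(u',y)$. Hence $uE_hu'$. By symmetry the shadows agree, so $(x,y)$ is $r$-separating for $E$.

Moving $x$ by at most $q$ gives an $(r-q)$-separating pair starting at any prescribed node color. Thus $E$ is separated, and Lemma A.1 gives Items 1 and 2 of Theorem 3.4.

**The group.** The group $\Gamma$ acts transitively on $V_1/E_h$. It acts faithfully there, since a block is determined by its node color and its shadow.

We claim that any $g\in\Gamma$ with bounded displacement and finite orbits on $V_1/E_h$ is trivial. Suppose inductively that $g$ preserves each $E_i$-class $F$. It preserves $\psi$, so it induces an isometry of $W_F$. Only finitely many colors have bounded length, so this isometry has bounded displacement on $b_F(F)$. That set contains a coset of a spanning subgroup, so the isometry is a translation. Its orbits on $b_F(F)$ are finite, so it is the identity. Thus $g$ preserves each $E_{i+1}$-class, and the claim follows.

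By the claim, $\Gamma$ acts faithfully on the partition supplied by Trofimov's theorem. So it is finitely generated and virtually nilpotent, with finite stabilizers on $V_1/E_h$. By local finiteness, all stabilizers on $X$ are finite. Finally, an element whose centralizer has finite index has bounded displacement. If its order is finite, it is trivial by the claim. ∎

For distinct nodes $z,z'$ of $X$, their *bisector* is $\{u:c(u,z)=c(u,z')\}$. Let $\kappa$ be the largest stabilizer order in $\Gamma$. All colors of $X$ satisfy $n_s\le\kappa$.

**Lemma A.7.** *For every $M$, the following hold for all sufficiently large $R$.*

1. *No ball of radius $R$ in $X$ is covered by $M$ bisectors.*
2. *Every color-preserving map into $X$, defined on a subset of $X$ containing a ball of radius $R$, is the restriction of a unique element of $\Gamma$.*

*Proof.* There are finitely many node orbits, so we may fix the center $o$.

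**Item 1.** If $go$ lies in the bisector of $z,z'$, then $gkg^{-1}z=z'$ for some $1\ne k\in\Gamma_o$. At most $\kappa$ elements carry $z$ to $z'$. So $g$ lies in one of at most $\kappa^2$ left cosets of centralizers of such elements $k$. These finitely many centralizers have infinite index.

Suppose arbitrarily large balls were covered. Then each member of a sequence of finite sets exhausting $\Gamma$ would be covered by $M\kappa^2$ such cosets. Pass to a subsequence in which each coset is constant or eventually avoids every finite set. The constant cosets cover $\Gamma$, contradicting Neumann's theorem.

**Item 2.** Let $R_1$ satisfy Item 1 with $M=1$. A color-preserving map $X\to X$ is an automorphism, since it maps each ball injectively into a ball of equal size. By compactness, for large $R$ any map $\varphi$ as in the statement agrees on $N_{R_1}(o)$ with some $g\in\Gamma$.

For $z$ in its domain, $c(u,z)=c(u,g^{-1}\varphi(z))$ for all $u\in N_{R_1}(o)$. Item 1 forces $\varphi(z)=gz$. The same argument proves uniqueness. ∎

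### A.5 Proof of Theorem 3.4

Suppose that $G_n$ is a counterexample with $B=n$ for every $n$. Its diameter exceeds $n$, since otherwise the node color classes would serve as blocks. We show that, along a subsequence, the conclusions hold with a constant independent of $n$.

**Step 1: a local model.** Root each $G_n$. Degrees are bounded, and all colors of length at most $r$ occur within distance $r+q$ of the root. After renaming colors and passing to a subsequence, the colored balls about the roots converge to an infinite, coherently colored graph $G_\infty$. It has polynomial growth and at most $q$ node colors. For each $r$ and all large $n$, the colors of length at most $r$, and the intersection numbers among them, agree in $G_n$ and $G_\infty$.

Apply Proposition A.6 to $G_\infty$, obtaining $E$, $X$, $\Gamma$ and $\kappa$. The relation $E$ consists of finitely many colors. For large $n$ they define a block system in $G_n$ and its twins, with blocks of diameter bounded independently of $n$. Write $Y=G_n/E$, and let $\tilde Y$ be the quotient of any twin of $G_n$.

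For each $r$ and all large $n$, every colored $r$-ball in every such $\tilde Y$ is isomorphic to an $r$-ball in $X$, center to center. Otherwise, a limit rooted at exceptional centers would be a twin of $G_\infty$ whose quotient is not isomorphic to $X$.

Let $D$ be the maximum degree of $X$, put $M=\kappa D$, and take $R\ge1$ from Lemma A.7. Assume that $n$ is large enough for the local model to apply at radius $10R$. Then $Y$ has the following property.

> **(∗)** If $z\in N_{R+1}(x)$ and $T$ is a set of at most $M$ nodes, then some $u\in N_R(x)$ satisfies $c(u,z')\ne c(u,z)$ for all $z'\in T\setminus\{z\}$.

Indeed, nodes $z'$ outside $N_{3R+1}(x)$ are excluded by their distance from $u$, and Lemma A.7 handles the others.

**Step 2: every color $t$ of $Y$ has $n_t\le\kappa$.** We use induction on the length of $t$. Lengths at most $R+1$ are covered by the local model.

Let $t=c(y,z)$ be longer, put $T=t(y)$, and fix a geodesic from $y$ to $z$. Applying (T) and the induction hypothesis to its penultimate node gives $|T|\le\kappa D=M$.

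Let $x$ be the node of the geodesic at distance $R+1$ from $z$, and choose $u$ by (∗). Put $s=c(u,z)$ and $t'=c(y,u)$. Then
$$d(y,u)<d(y,z),\qquad t(y)\cap s(u)=\{z\}.\tag{3}$$
By coherence, every node of $t'(y)$ has exactly one $s$-successor in $T$. By (T), every node of $T$ is such a successor. Hence $n_t\le n_{t'}\le\kappa$.

**Step 3: local isomorphisms extend globally.** A *germ at $x$* is a color-preserving map $\gamma:N_R(x)\to\tilde Y$. By the local model and Lemma A.7, it has a unique color-preserving extension to every set between $N_R(x)$ and $N_{10R}(x)$. We use the same letter for the extension. Restricting it to $N_R(x')$, for a neighbor $x'$, *continues* the germ to $x'$. By uniqueness, continuation is reversible.

Say that a germ at $x$ *respects* $(y,\tilde y)$ if
$$c(y,u)=c(\tilde y,\gamma u)\quad\text{for all }u\in N_R(x).$$
The node $y$ may be arbitrarily far from $x$.

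This property survives continuation. Let $z\in N_{R+1}(x)$ and $t=c(\tilde y,\gamma z)$. By Step 2, we may apply (∗) to $T=t(y)$ and obtain $u$. Apply (T) from $(\tilde y,\gamma u)$ to $(y,u)$. It gives a node $z'\in T$ with
$$c(u,z')=c(\gamma u,\gamma z)=c(u,z).$$
So $z'=z$, that is, $c(y,z)=c(\tilde y,\gamma z)$.

Now continue one germ along all walks. Any two resulting germs are continuations of one another. A germ $\gamma$ at $y$ respects $(y,\gamma y)$. Therefore, for germs $\gamma$ at $y$ and $\gamma'$ at $y'$ in this family,
$$c(y,y')=c(\gamma y,\gamma'y').$$
Taking $y=y'$ shows that $y\mapsto\gamma y$ is well defined. This map preserves colors and extends the initial germ. It is bijective, since corresponding balls have equal size. Thus every germ extends to an isomorphism $Y\to\tilde Y$, and the extension is unique because continuation is unique.

**Step 4: symmetry and completeness.** Let $c(y,z)=c(\tilde y,\tilde z)$. We find an isomorphism carrying the first pair to the second, by induction on their distance. For distance at most $R+1$, the local model and Proposition A.6 supply a suitable germ, and Step 3 extends it.

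For larger distance, choose $u$ as in (3). By (T), choose a corresponding node $\tilde u$ for $(\tilde y,\tilde z)$. By induction, some isomorphism carries $(y,u)$ to $(\tilde y,\tilde u)$. The uniqueness in (3) forces it to carry $z$ to $\tilde z$. This proves Item 2. Taking $\tilde Y=Y$ proves Item 1.

**Step 5: nilpotency.** An automorphism of $Y$ is determined by a germ, so stabilizers have order at most $\kappa$.

Fix $o\in X$. The finite set $S=\{g\in\Gamma:d(o,go)\le2q\}$ generates $\Gamma$, because the orbit of $o$ is its node color class, which is connected by steps of length at most $2q$. Identify a large ball about $o$ with a ball in $Y$. By Step 3, each $g\in S$ determines an automorphism of $Y$. These are exactly the automorphisms moving the center by at most $2q$, so they generate $\operatorname{Aut}(Y)$ for the same reason.

Fix a finite presentation of $\Gamma$ on $S$. As $n$ grows, these automorphisms agree with their counterparts in $\Gamma$ on arbitrarily large balls, by Lemma A.7. So for large $n$ every relator has the identity germ, and hence acts trivially on $Y$. Thus $\operatorname{Aut}(Y)$ is a quotient of $\Gamma$. It has a nilpotent subgroup whose index and step are bounded independently of $n$.

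All the conclusions hold for large $n$ with a constant independent of $n$. This contradicts the choice of $G_n$. ∎
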